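# The Computational Cost of Group Invariant Spectral Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

When a data manifold is invariant under a compact Lie group $G$, invariant kernels reduce the sample complexity of spectral embedding to that of the quotient. The kernel must first be evaluated, however, and the general methods for doing so take time exponential in $\dim G$. We show that, for slightly perturbed data, this cost is governed by the center of $G$. For every unitary representation of every connected semisimple group, the minimum kernel is computed in expected polynomial time at inverse-polynomial bandwidth, under a quantitative freeness condition. For any other connected group, the only further cost comes from one lattice problem attached to the center. That cost cannot be removed. We construct $p$-dimensional tori acting on smooth manifolds whose quotient is a circle, which the minimum kernel recovers from a number of samples independent of $p$. Under the learning with errors assumption, no polynomial-time algorithm does noticeably better than chance on these instances. Under the exponential form of that assumption, the optimal running time is $\exp(p^{1/3+o(1)})$.

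## 1 Introduction

Spectral embedding represents a dataset by the leading eigenvectors of a graph Laplacian [3, 8]. The number of samples it needs grows exponentially with the dimension of the data manifold $\mathcal M$. Often much of that dimension comes from a known group $G$ of nuisance transformations. Vigder, Hoyos, Thong, Andén, Kileel and Moscovich [26] showed that an invariant kernel removes this part. Their basic example is the minimum kernel

$$K_{\min}(x,y)=\exp\big(-d(x,y)^2/\varepsilon\big),\qquad d(x,y)=\min_{g\in G}|x-gy|.$$

With this kernel, the graph Laplacian converges at a rate determined by $q=\dim(\mathcal M/G)$, and about $\varepsilon^{-3-q/2}$ samples suffice at bandwidth $\varepsilon$.

The gain is largest when $G$ is large, but then the kernel is hard to evaluate. Closed formulas exist only for special actions. The general methods surveyed in [26] are quadrature and global search, whose cost can be exponential in $\dim G$, and local descent, which can miss the minimum. Invariant features have to be designed for each action. So an exponential number of samples may simply have been exchanged for an exponential amount of computation.

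This paper asks: *for which groups can an efficient algorithm obtain the statistical gain from symmetry?*

### 1.1 Our Contributions

We consider all compact connected groups $G\subset \mathrm U(D)$. As in smoothed analysis [24], the data manifold is subject to a small random perturbation. We assume a quantitative form of freeness (Definition 3.1).

1. **The noncommutative part of $G$ has polynomial cost.** For every semisimple $G$, the minimum kernel at bandwidth $1/\mathrm{poly}(D)$ is computed in expected polynomial time (Theorem 3.4 and Corollary 3.6). One algorithm covers all groups and representations, and its proof does not use their classification.

2. **The center costs one lattice reduction.** Let $\nu$ be the logarithm of the volume of the center. After preprocessing in time $2^{O(\beta)}$, the same conclusion holds at a bandwidth smaller by a factor $\exp\big(O(\sqrt{\nu\log\beta/\beta})\big)$ (Proposition 3.5).

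3. **The cost of the center is unavoidable.** For random tori, any algorithm whose output correlates with the spectral embedding solves the learning with errors (LWE) problem (Theorem 3.8). This applies to every kernel, feature map and learned representation. Under exponential LWE, the upper and lower bounds agree up to a logarithmic factor in the exponent (Corollary 3.9).

The perturbation is necessary in the first result. Without it, the minimum kernel is LWE-hard for $\mathrm U(m)$ acting on tensors of order at most three (Proposition 3.10).

### 1.2 Related Work

**Statistical gains from symmetry.** Invariant graph Laplacians were analyzed in [16, 21, 26], and invariant kernel regression in [25]. These analyses take the operations over $G$ as given. Soleymani et al. [22, 23] give polynomial-time estimators with exact invariance for regression on a known domain. Here the domain is the unknown.

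**Orbit problems.** Diagonalizing a covariant and then fixing phases is a familiar way to align generic data. It underlies the higher-order SVD [9] and Kraus's standard form for multiqubit states [15], and our algorithm starts from this idea. What is new is a polynomial bound, uniform over groups and representations, that also accounts for the degenerate cases. For tori, Bürgisser et al. decide exact orbit equality in polynomial time [6]. They also relate orbit distances to the closest vector problem and deduce worst-case hardness [7]. This link between orbits and lattices motivates our lower bound. Hardness for a single pair does not imply hardness of learning, since a learner sees many samples and need not compute any distance.

**Hardness of learning.** Kiani et al. prove lower bounds for supervised learning of networks under symmetry [13] and on manifolds [14]. Bruna et al. [5] obtain hardness for Gaussian mixtures from lattice problems. In our instances the symmetry is known, there are no labels, and the target is a circle.

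## 2 Background

### 2.1 Spectral Embedding

Given $x_1,\dots,x_n\in\mathbb C^D$, set $W_{ij}=K_{\min}(x_i,x_j)$ and $L_{RW}=I-\mathrm{diag}(W\mathbf 1)^{-1}W$. Let $\varphi_0,\varphi_1,\dots$ be real unit eigenvectors of $L_{RW}$, in order of increasing eigenvalue. The embedding coordinates are $\varphi_1,\varphi_2,\dots$.

A *standard Gaussian* vector in $\mathbb C^D$ has independent $N(0,1)$ real and imaginary parts in each coordinate.

### 2.2 Compact Lie Groups

Let $G\subset \mathrm U(D)$ be compact and connected, with center $Z(G)$ and Lie algebra $\mathfrak g$. Put $\mathfrak s=[\mathfrak g,\mathfrak g]$. Matrices carry the Frobenius norm, and $\mathrm{dist}_G$ is the resulting bi-invariant distance on $G$. It dominates the distance in operator norm, and $\exp:\mathfrak g\to G$ is $1$-Lipschitz.

We use coordinates in which a maximal torus $T$ is diagonal. Put $\mathfrak t=\mathrm{Lie}(T)\cap\mathfrak s$. Let $\alpha_i$ be the simple roots, of which there are at most $D$, and let $\mathfrak t_+$ be the closed positive chamber. Then $\mathfrak s$ is the orthogonal sum of $\mathfrak t$ and the root planes $\mathfrak m_\alpha$, $\alpha>0$. For $a\in\mathfrak t$, the map $\mathrm{ad}_a$ acts on $\mathfrak m_\alpha$ as a rotation scaled by $\alpha(a)$. We use the following standard facts [10].

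- **(L1)** Each $Y\in\mathfrak s$ is conjugate to exactly one $Y_+\in\mathfrak t_+$, and $|Y_+-Y'_+|\le|Y-Y'|$. The centralizer of $Y$ in $G$ is connected.
- **(L2)** $Z(G)$ consists of the elements of $T$ on which all simple root characters equal $1$.
- **(L3)** If $Y$ has density $f$ on $\mathfrak s$, then $Y_+$ has density proportional to $\prod_{\alpha>0}\alpha(a)^2\int_G f(\mathrm{Ad}_g a)\,dg$.

A root vector is a nonzero matrix, so each root character has the form $t\mapsto t_j/t_{j'}$. In particular $|\alpha(H)|\le 2|H|$. Conversely,

$$|H|\le D^{3/2}\max_i|\alpha_i(H)|\qquad(H\in\mathfrak t).\tag{1}$$

Indeed, the weights of an irreducible $\mathfrak s$-submodule of $\mathbb C^D$ are connected by simple-root steps, and there are at most $D$ of them. The eigenvalues of $H$ on that submodule therefore differ by at most $D\max_i|\alpha_i(H)|$, and they sum to zero.

For a set $I$ of simple roots, let $\mathfrak s_I$ be the semisimple algebra generated by their root planes. Its dimension $d_I$ equals $|I|$ plus twice the number of positive roots spanned by $I$. Let $L_I$ be the compact connected subgroup with Lie algebra $\mathrm{Lie}(T)+\mathfrak s_I$. The facts above also apply to $L_I$.

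Jacobi's method [27] takes $Y\in\mathfrak s$ and $h>0$, and returns $k(Y)\in G$ and $a\in\mathfrak t_+$ with

$$|\mathrm{Ad}_{k(Y)}Y-a|\le h.\tag{2}$$

It repeatedly rotates the largest root component into $\mathfrak t$ inside the corresponding $\mathfrak{su}(2)$. Each rotation multiplies the squared distance to $\mathfrak t$ by at most $1-D^{-2}$. At most $D^2$ simple reflections then reach $\mathfrak t_+$. For bounded $Y$, the cost is $D^{O(1)}\log(1/h)$.

### 2.3 Lattices

The *relation lattice* of the center is

$$\Lambda=\Big\{w\in\mathbb Z^D:\ \prod_j c_j^{w_j}=1\text{ for all }\mathrm{diag}(c_j)\in Z(G)\Big\}.$$

Write $\mathrm e(\psi)=\mathrm{diag}(e^{2\pi i\psi_j})$. Then $\mathrm e(\psi)\in Z(G)$ if and only if $\langle w,\psi\rangle\in\mathbb Z$ for all $w\in\Lambda$. We put $\nu=\log\det\Lambda$.

We use three results about a rational lattice of rank $m$ with successive minima $\lambda_1\le\dots\le\lambda_m$.

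- Minkowski's bound: $\lambda_1\le\sqrt m\,\det^{1/m}$.
- Banaszczyk's bound [2]: $\lambda_m\lambda_1^*\le m$, where $\lambda_1^*$ is the minimum of the dual lattice.
- Block reduction [11, 18]: for $\beta\ge2$, a nonzero vector of length at most $\beta^{O(1+m/\beta)}\lambda_1$ is found in time $2^{O(\beta)}$ times a polynomial in the input size.

The problem $\mathrm{LWE}(\kappa,\ell)$ [20] is as follows. Put $D=(\kappa\ell)^4$, and let $\bar A$ be uniform in $\{0,\dots,2^\ell-1\}^{D\times\kappa}$. A test receives $\bar A$ and $b\in(\mathbb R/\mathbb Z)^D$. In the *null* case $b$ is uniform and independent of $\bar A$. In the *planted* case

$$b=2^{-\ell}\bar As+e \bmod 1,$$

where $s$ is uniform in $\{0,\dots,2^\ell-1\}^\kappa$, and $e$ has independent centered Gaussian entries of standard deviation $2\sqrt\kappa\,2^{-\ell}$. The *advantage* of a test is the difference between its two acceptance probabilities. We refer to two hypotheses.

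- **(P)** For $\ell=\Theta(\log\kappa)$, no polynomial-time test has advantage $\kappa^{-O(1)}$.
- **(E)** There is $c>0$ such that, for large $\kappa$ and $\log_2\kappa\le\ell\le\kappa$, the running time of every test divided by its advantage is at least $2^{c\kappa/\ell}$.

Hypothesis (P) is the standard LWE assumption. It follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors [19, 20]. Hypothesis (E) says that the known attacks [17] are optimal up to logarithmic factors in the exponent.

## 3 Method and Main Results

We first describe the data model and the algorithm. We then state the upper bounds (Section 3.3) and the lower bounds (Section 3.4).

### 3.1 The Data Model

**Definition 3.1.** Let $0<\tau\le1$. A point $x\in\mathbb C^D$ is **$\tau$-free** if $|x|\le1$ and

- **(F1)** $|gx-x|\ge\tau\min\{1,\mathrm{dist}_G(g,I)\}$ for all $g\in G$;
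- **(F2)** $|Zx|\ge\tau|Z|$ for all $Z\in\mathfrak s+i\mathfrak s$.

Condition (F1) quantifies the freeness assumed in [26]. It implies $|Xx|\ge\tau|X|$ for $X\in\mathfrak g$. Condition (F2) asks for this last inequality on the complexified semisimple part as well, and is empty for tori. If $x$ moves by at most $\tau/4$, both conditions still hold with $\tau/2$.

**Definition 3.2.** Let $\mathcal M_0$ be a $G$-invariant manifold in the unit ball. Let $\xi:\mathcal M_0\to\mathbb C^D$ be a random smooth equivariant map such that each $\xi(x)$ is standard Gaussian. We call $\mathcal M=\{x+\sigma\xi(x):x\in\mathcal M_0\}$ a **$\sigma$-perturbation** of $\mathcal M_0$. Its samples are the images of points of $\mathcal M_0$ chosen independently of $\xi$.

The correlations of $\xi$ are arbitrary. Such maps exist whenever $\mathcal M_0$ is compact and the action is free. One attaches an independent Gaussian vector to each of finitely many local sections, extends it equivariantly, and combines these using invariant cutoffs whose squares sum to one.

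**Example 3.3.** Any real orthogonal representation with two channels is unitary, since $\mathbb R^m\oplus\mathbb R^m=\mathbb C^m$. For a simple group acting irreducibly with $D>\dim G$, condition (F2) holds with some $\tau>0$ at generic points [1]. An example is $\mathrm{SU}(m)$ acting on symmetric $3$-tensors. There $D$ is of order $m^3$, whereas a grid on the group has $\exp(\Omega(m^2))$ points.

Throughout, we put

$$Q=\max\{2,\,D,\,1/\tau,\,1/\sigma\}.$$

The group is given by an orthonormal basis of $\mathfrak g$ adapted to the root decomposition, together with a basis of $\Lambda$. As usual in numerical linear algebra, we count operations in exact arithmetic, and we charge $D^{O(1)}$ for a matrix exponential. The constants in Sections 3.2, 3.3 and 4 are absolute.

### 3.2 The Alignment Algorithm

A **certificate of size $B\ge1$** is a set of $\mathrm{rank}\,\Lambda$ linearly independent vectors of $\Lambda$, each of length at most $B$. It depends only on $G$ and is computed once.

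The moment map $\mu:\mathbb C^D\to\mathfrak s$ is defined by $\langle\mu(x),X\rangle=\tfrac12\langle-iXx,x\rangle$. It is quadratic and satisfies

$$\mu(gx)=\mathrm{Ad}_g\mu(x),\qquad|\mu(x)-\mu(y)|\le\tfrac12(|x|+|y|)\,|x-y|.\tag{3}$$

Fix a sufficiently large absolute constant $C_0$, and set $\eta=(QB)^{-C_0}$ and $h=\eta^7$.

> **Algorithm 1: Truncated orbit distance**
>
> **Input:** points $x,y$, accuracy $\zeta\in(0,1)$, and a certificate of size $B$.
>
> 1. If $|y|>2$, return $h^2$. Otherwise apply (2) to $\mu(x)$ and $\mu(y)$, obtaining $(k_x,a)$ and $(k_y,b)$. Set $x'=k_xx$ and $y'=k_yy$.
> 2. Record the degeneracies $I=\{i:\alpha_i(a)\le\eta^4\}$ and $J=\{j:|x'_j|\le\eta^2\}$.
> 3. Let $X$ range over a grid that forms an $\eta^3$-net of the ball of radius $\pi D^{3/2}$ in $\mathfrak s_I$. Let each $\phi_j$, $j\in J$, range over an $\eta$-net of $\mathbb R/\mathbb Z$. For $j\notin J$, set $\phi_j=\arg(x'_j\bar u_j)/2\pi$, where $u=\exp(X)y'$. Round $\phi$ to some $\tilde t\in T$ by Lemma 4.2. If this succeeds, add the candidate $g_0=k_x^{-1}\tilde t\exp(X)k_y$.
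> 4. Put $r_0=\tau^2/100$. For each candidate with $|x-g_0y|\le r_0$, minimize $|\exp(-Y)x-g_0y|^2$ over $Y\in\mathfrak g$ with $|Y|\le r_0$. Use $O(\tau^{-2}\log(2/\zeta))$ steps of projected gradient descent.
> 5. Return the smallest of these values and $h^2$.

The algorithm searches only along the degenerate directions. The main point of the analysis is that the size of this search is outweighed by the rarity of the degeneracy.

### 3.3 Polynomial-Time Evaluation of the Minimum Kernel

**Theorem 3.4 (Main algorithmic result).** *Let $G\subset\mathrm U(D)$ be compact and connected, with a certificate of size $B$.*

1. *If $x$ is $\tau$-free, then for every $y$, Algorithm 1 returns $\min\{d(x,y),h\}^2$ with error at most $\zeta$.*
2. *Let $x=x_0+\sigma\xi$, with $|x_0|\le1$ and $\xi$ standard Gaussian. Let $\mathcal T(x)$ be the largest number of operations over all $y$. Then*
$$\mathbb E\big[\mathcal T(x)\,\mathbf 1\{x\text{ is }\tau\text{-free}\}\big]\le Q^{O(1)}\log(2B/\zeta).$$

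The proof is in Section 4. The next result, proved in Appendix C, supplies the certificate.

**Proposition 3.5.** *If $G$ is semisimple, a certificate of size $D$ is found in polynomial time. For general $G$, suppose that some point is $\tau$-free, and let $2\le\beta\le Q$. Then a certificate with*
$$\log B=O\Big(\log Q+\sqrt{\nu\log\beta/\beta}\Big)$$
*is found in time $2^{O(\beta)}$ times a polynomial in the input size.*

**Corollary 3.6.** *Let $x_1,\dots,x_n$ be samples from a $\sigma$-perturbation. Let $0<\zeta<1/2$ and $\varepsilon\le h^2/\log(1/\zeta)$. On the event that all samples are $\tau$-free, every entry of $W$ is computed with error at most $\zeta$. The expected number of operations spent on this event is at most*
$$n^2Q^{O(1)}\log\big(2B/(\varepsilon\zeta)\big).$$
*For every semisimple group, $h=Q^{-O(1)}$.*

*Proof.* Run Algorithm 1 on each pair with accuracy $\varepsilon\zeta$. Truncating the distance changes an entry by at most $e^{-h^2/\varepsilon}\le\zeta$, and the algorithm makes no further error on truncated pairs. Each sample has the law in Theorem 3.4, conditionally on its unperturbed position. The time bound follows by linearity of expectation. ∎

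**Remark 3.7.** Since $W_{ii}=1$, each row of $L_{RW}$ is then correct to within $2n\zeta$ in $\ell^1$. Taking $\zeta$ polynomially small in $\varepsilon/n$, the convergence theorem of [26] carries over unchanged. For semisimple $G$, the sample size $\varepsilon^{-3-q/2}$ at the largest permitted bandwidth is $Q^{O(q+1)}$, and so is the running time. Neither exponent depends on $\dim G$. The manifold-dependent constants of [26] are not affected.

### 3.4 Hardness for Commutative Groups

Fix a smoothness order $r\ge2$. Let $\kappa,\ell,N$ be positive integers with

$$p=\kappa\ell,\qquad D=p^4,\qquad(ND)^{2r+4}\le2^\ell.\tag{4}$$

Draw $A\in\{0,1\}^{D\times p}$ and $a_0\in\{0,1\}^D$ uniformly. Put $x_0=\mathbf 1/(2\sqrt D)$, and define

$$G=\{\mathrm e(A\theta):\theta\in\mathbb R^p\},\qquad\mathcal M_0=\{g\,\mathrm e(ta_0)x_0:g\in G,\ t\in\mathbb R/\mathbb Z\}.$$

Set $\sigma=D^{-2}$, $L=N^2D$ and $\rho=L^{-r}$. Fix a smooth $\chi$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(u-l)^2=1$. For independent standard Gaussians $\xi_*$ and $\xi_l$, $l\in\mathbb Z/L\mathbb Z$, put

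$$\omega(t)=\sum_{l\in\mathbb Z}\chi(Lt-l)\,\xi_{l\bmod L},\qquad\xi(t)=\sqrt{1-\rho^2}\,\xi_*+\rho\,\omega(t).$$

Each $\xi(t)$ is standard Gaussian. The set $\mathcal M$ consists of the points

$$x=g\,\mathrm e(ta_0)\big(x_0+\sigma\xi(t)\big),\tag{5}$$

and the samples $x_i$ use independent uniform $g_i$ and $t_i$.

A spectral embedding should recover the position $t_i$ on the circle. We measure this by the **score** of a unit vector $v\in\mathbb R^n$,

$$\mathrm{sc}(v)=\frac1n\Big|\sum_{j=1}^n v_je^{2\pi it_j}\Big|^2\in[0,1].$$

A vector proportional to $\cos(2\pi t_j+\text{const})$ has score about $1/2$. A vector independent of the $t_j$ has expected score $1/n$. The **gain** of an algorithm with output $v$ is $\mathbb E\,\mathrm{sc}(v)-1/n$.

**Theorem 3.8 (Main hardness result).** *The following hold as $p\to\infty$.*

1. *With probability $1-o(1)$, $G$ is a $p$-dimensional torus and $\mathcal M$ is an embedded $\sigma$-perturbation of $\mathcal M_0$, all of whose points are $D^{-1}$-free. Moreover $\|\sigma\xi\|_{C^r}=o(1)$, and points with parameters $t,t'\in\mathbb R/\mathbb Z$ satisfy*
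$$|t-t'|/5\le d(x,x')\le4|t-t'|.\tag{6}$$
2. *There is an absolute constant $\varepsilon>0$ such that the minimum kernel gives $\mathrm{sc}(\varphi_1)\to1/2$ in probability as $\min\{n,p\}\to\infty$.*
3. *Suppose an algorithm receives $A$, $a_0$ and $n\le N$ samples, runs in time $\mathcal T$, and has gain $\gamma$. Then $\mathrm{LWE}(\kappa,\ell)$ has a test with running time $\mathcal T+(nD)^{O(1)}$ and advantage at least $(\gamma-O(1/D))/n$.*

**Corollary 3.9.** *Under (P), for every polynomial time bound there are parameters in (4) for which all algorithms within that bound have gain $o(1)$. Under (E), there are parameters for which every fixed positive gain requires time $\exp(\Omega(p^{1/3}))$. For all parameters in (4) and large $p$, gain $1/1000$ is attained in time $\exp(O(p^{1/3}\log p))$, counting the samples read.*

Both results are proved in Section 5. Appendix C shows that these tori have certificates of polynomial size. So a short list of invariant monomials would make the embedding efficient, but under (P) no such list can be found in polynomial time.

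Finally, the perturbation cannot be dropped from Theorem 3.4, even when the center is small.

**Proposition 3.10.** *Let $\mathrm U(m)$ act on $V\oplus(V\otimes\bar V)\oplus(V\otimes\bar V\otimes\bar V)$, where $V=\mathbb C^m$. This action has a certificate of size $2$. Under (P), there is a constant $C_1$ such that for every $C>C_1$, no polynomial-time algorithm distinguishes $d(x,y)\le m^{-C}$ from $d(x,y)\ge m^{-C_1}$ for all $m^{-C_1}$-free $x$ and all $y$.*

The proof is in Appendix D.

## 4 Proof of Theorem 3.4

We use three lemmas. The first shows that a group element that nearly fixes the moment map lies near $L_I$. It is proved in Appendix A.

**Lemma 4.1.** *Let $a\in\mathfrak t_+$, $\delta>0$ and $I=\{i:\alpha_i(a)\le\delta\}$. If $|\mathrm{Ad}_ga-a|\le\delta/4$, then $\mathrm{dist}_G(g,L_I)\le2|\mathrm{Ad}_ga-a|/\delta$.*

The second recovers an element of $T$ from approximate phases. Its last step is the standard decoding by short dual vectors, as in [12].

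**Lemma 4.2.** *Given $\phi\in(\mathbb R/\mathbb Z)^D$ and a certificate of size $B$, in $D^{O(1)}$ operations one can either report failure or output some $\tilde t\in T$. Suppose that the phases of some $t\in T$ are within $\vartheta<1/(6BD^{3/2})$ of $\phi$ in every coordinate. Then there is no failure, and $\mathrm{dist}_G(\tilde t,t)\le32D^{3/2}\vartheta$.*

*Proof.* Write the $i$th simple root character as $t_j/t_{j'}$. Define $H\in\mathfrak t$ by $\alpha_i(H)=2\pi(\phi_j-\phi_{j'})$, using real representatives of the phases. Define $\psi$ by $\mathrm e(\psi)=\mathrm e(\phi)\exp(-H)$. Let $e'\in\mathrm{span}\,\Lambda$ be the unique vector such that, for each $w$ in the certificate, $\langle w,e'\rangle$ lies in $[-\frac12,\frac12)$ and is congruent to $\langle w,\psi\rangle$ modulo $1$. Use the basis of $\Lambda$ to test whether $\mathrm e(\psi-e')\in Z(G)$. If so, output $\tilde t=\mathrm e(\psi-e')\exp(H)$. Otherwise report failure.

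Now let $t$ be as in the statement. By (1), there is $H^*\in\mathfrak t$ with $|H-H^*|\le4\pi D^{3/2}\vartheta$ such that $\exp(H^*)$ and $t$ have the same simple root characters. By (L2), $c=t\exp(-H^*)$ is central. We have $\mathrm e(\psi)=c\,\mathrm e(e)$ for a vector $e$ with $|e|\le3D^{3/2}\vartheta<1/(2B)$.

Hence $\langle w,e'\rangle=\langle w,e\rangle$ for all $w$ in the certificate, so $e'$ is the orthogonal projection of $e$ onto $\mathrm{span}\,\Lambda$. The path $c\,\mathrm e(u(e-e'))$, $0\le u\le1$, stays in $Z(G)$, has length at most $2\pi|e|$, and ends at $\mathrm e(\psi-e')$. The test therefore succeeds, and $\mathrm{dist}_G(\tilde t,t)\le2\pi|e|+|H-H^*|$. ∎

The third lemma is the main estimate. It is proved in Appendix B.

**Lemma 4.3 (Degeneracies are rare).** *Let $x$ be as in Theorem 3.4(2), and let $k:\mathfrak s\to G$ be measurable. Fix index sets $I,J$ and numbers $\delta_1,\delta_2>0$. The probability that $x$ is $\tau$-free and satisfies*
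$$\alpha_i(\mu(x)_+)\le\delta_1\quad(i\in I),\qquad\big|\big(k(\mu(x))\,x\big)_j\big|\le\delta_2\quad(j\in J)$$
*is at most $Q^C(Q^C\delta_1)^{d_I}(Q^C\delta_2)^{|J|}$, for an absolute constant $C$.*

We now prove the theorem in three steps.

**Step 1: some candidate is near the minimizer.** Suppose $|x-g^*y|=d(x,y)\le h$, and put $g=k_xg^*k_y^{-1}$. Then $|x'-gy'|\le h$. By (2) and (3), $|a-\mathrm{Ad}_gb|\le4h$. By (L1), also $|a-b|\le4h$. Hence $|\mathrm{Ad}_ga-a|\le8h$. Lemma 4.1 with $\delta=\eta^4$ places $g$ within $16\eta^3$ of some $l\in L_I$.

Write $l=l_1t_0l_1^{-1}$ with $l_1\in L_I$ and $t_0\in T$. Choose $H\in\mathfrak t\cap\mathfrak s_I$ so that, for each $i\in I$, we have $|\alpha_i(H)|\le\pi$ and the $i$th root character agrees on $\exp(H)$ and $t_0$. Then $t=t_0\exp(-H)$ is central in $L_I$, and $l=t\exp(\mathrm{Ad}_{l_1}H)$. By (1) applied to $\mathfrak s_I$, we have $|H|\le\pi D^{3/2}$. Some grid point $X$ therefore satisfies

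$$\mathrm{dist}_G(g,t\exp X)\le17\eta^3,\qquad|x'-tu|\le35\eta^3.$$

For $j\notin J$ we have $|x_j'|>\eta^2$, so $\phi_j$ is within $9\eta$ of the phase of $t_j$. For $j\in J$, one of the enumerated values has the same property. Lemma 4.2 applies with $\vartheta=9\eta$, and it yields a candidate with $\mathrm{dist}_G(g_0,g^*)=O(D^{3/2}\eta)$. For large $C_0$, this gives $|x-g_0y|\le r_0$ and $g^*=\exp(Y)g_0$ with $|Y|\le r_0$.

**Step 2: the local problem is convex.** Let $f(Y)=|\exp(-Y)x-g_0y|^2$. In a unit direction $E\in\mathfrak g$, the first derivative of $\exp(-Y)$ differs from $-E$ by at most $|Y|$ in operator norm. The second derivative has norm at most $1$. By (F1), on the ball $|Y|\le r_0$,

$$\tau^2\le2(\tau-r_0)^2-4r_0\le\partial_E^2f\le3.$$

Projected gradient descent therefore reaches accuracy $\zeta$ in the stated number of steps. For the candidate of Step 1, the minimum of $f$ is $d(x,y)^2$. Every value computed for any candidate is at least $d(x,y)^2$, because all candidates lie in $G$. This proves part 1, including the case $d(x,y)>h$.

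**Step 3: the expected number of candidates.** The sets $I,J$ depend only on $x$, and the enumeration has at most $(Q^{O(1)}\eta^{-3})^{d_I}(2/\eta)^{|J|}$ elements. By (2) and (L1), $|a-\mu(x)_+|\le h$. So $\alpha_i(\mu(x)_+)\le2\eta^4$ for $i\in I$.

Apply Lemma 4.3 with $\delta_1=2\eta^4$ and $\delta_2=\eta^2$. For an absolute constant $C'$ that does not depend on $C_0$, the expected size of the enumeration on the $\tau$-free event is at most

$$Q^{C'}\sum_{I,J}(Q^{C'}\eta)^{d_I+|J|}\le Q^{C'}(1+Q^{C'}\eta)^{2D}\le e^2Q^{C'}.$$

Here we used $d_I\ge|I|$ and took $C_0\ge C'+1$. Each element costs $Q^{O(1)}\log(2/\zeta)$ operations, and the diagonalization costs $Q^{O(1)}\log(1/h)$. This proves part 2. ∎

## 5 Proof of Theorem 3.8

### 5.1 The Geometry

Let $\hat a_j\in\{0,1\}^{p+1}$ be the rows of $[A\ \ a_0]$. We claim that, with probability $1-o(1)$,

$$S(\theta):=\frac1D\sum_j|e^{2\pi i\langle\hat a_j,\theta\rangle}-1|^2\ge\min\{1,|\theta|^2\}\quad\text{for all }\theta\in[-\tfrac12,\tfrac12]^{p+1}.\tag{7}$$

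First,

$$\mathbb E S(\theta)\ge2-2\prod_l\cos(\pi\theta_l)\ge2\big(1-e^{-\pi^2|\theta|^2/2}\big)\ge1.9\min\{1,|\theta|^2\}.$$

Put $r_1=1/(2\sqrt{p+1})$. The function $S$ is $O(\sqrt p)$-Lipschitz. Apply Hoeffding's inequality on a grid of $e^{O(p\log p)}$ points. It gives $\sup|S-\mathbb ES|\le0.9r_1^2$, except with probability $e^{O(p\log p)-\Omega(D/p^2)}=o(1)$. This proves (7) for $|\theta|\ge r_1$.

When $|\theta|=r_1$, we have $|\langle\hat a_j,\theta\rangle|\le1/2$. Concavity of the sine then gives $S(u\theta)\ge u^2S(\theta)$ for $0\le u\le1$, which completes the proof of (7).

By (4), $\log L=o(D)$. With probability $1-o(1)$, all the vectors $\xi_*,\xi_l$ therefore have norm $O(\sqrt D)$. Since $\rho L^r=1$, it follows that $\|\sigma\xi\|_{C^r}=O(D^{-3/2})$. Put $c(t)=x_0+\sigma\xi(t)$. For large $p$, every coordinate of $c(t)$ has modulus at least $1/(4\sqrt D)$. Hence, for $\hat\theta=(\theta,t-t')\in[-\frac12,\frac12]^{p+1}$,

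$$|\mathrm e(A\theta+ta_0)c(t)-\mathrm e(t'a_0)c(t')|\ge\tfrac14\sqrt{S(\hat\theta)}-|c(t)-c(t')|\ge\tfrac15\min\{1,|\hat\theta|\}.$$

So (5) is an embedding of the $(p+1)$-torus, and the lower bound in (6) holds. The upper bound follows from $|c(t)|=\frac12+o(1)$ and $|c'(t)|=o(1)$.

Finally, $\mathrm{dist}_G(\mathrm e(A\theta),I)\le2\pi\sqrt{Dp}\,|\theta|$. Taking $t=t'$ above therefore gives (F1) with $\tau=1/D$. Condition (F2) is empty. This proves part 1.

### 5.2 The Minimum Kernel Succeeds

On $\mathcal M_0$ the orbit distance is an even Lipschitz function $d_0(t-t')$, with $|t|/2\le d_0(t)\le\pi|t|$. Put $F(t)=e^{-d_0(t)^2/\varepsilon}$. For fixed $\varepsilon$, we have $W_{ij}=F(t_i-t_j)+O(D^{-3/2})$.

The Fourier coefficients of $F$ satisfy $\hat F_0-\hat F_j=2E_j$, where $E_j=\int F(t)\sin^2(\pi jt)\,dt$. The bounds on $d_0$ give, with absolute constants and for small $\varepsilon$,

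$$\hat F_0\asymp\varepsilon^{1/2},\qquad E_1\asymp\varepsilon^{3/2},\qquad E_j\gtrsim\varepsilon^{1/2}\min\{1,j^2\varepsilon\},\qquad E_j=j^2E_1+O(j^4\varepsilon^{5/2}).$$

For small $\varepsilon$, the third estimate gives $E_j\ge2E_1$ for all $j$ above an absolute constant. The fourth gives the same for the remaining $j\ge2$. Fix such an $\varepsilon$, small enough that $\lambda=\hat F_1/\hat F_0\ge1/2$. Then there is an absolute $c>0$ with $\lambda\le1-c$ and $\hat F_j/\hat F_0\le\lambda-c$ for $|j|\ge2$.

Let $\delta>0$. The Lipschitz constant of $F$ is bounded independently of $p$. A Fejér mean of some degree $J(\delta)$ therefore approximates $F$ uniformly to within $\delta$. The vectors $f_j=n^{-1/2}(e^{2\pi ijt_l})_{l\le n}$, $|j|\le J$, are orthonormal up to $O_P(n^{-1/2})$. The row sums of $W/n$ equal $\hat F_0+O(\delta)+o_P(1)$, uniformly over the rows. Consequently,

$$\Big\|(I-L_{RW})-\sum_{|j|\le J}\frac{\hat F_j}{\hat F_0}f_jf_j^*\Big\|_{\mathrm{op}}=O(\delta)+o_P(1).$$

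The gaps on both sides of $\lambda$ force $\varphi_1$ to lie within $O(\delta)+o_P(1)$ of the span of $f_1$ and $f_{-1}$. A real unit vector in that span has score $\frac12+o_P(1)$. Since $\delta$ is arbitrary, part 2 follows.

### 5.3 The Reduction

Suppose we are given $\bar A$ and vectors $b_1,\dots,b_n$ that are conditionally independent and either all null or all planted. Following [4], let $A$ be the matrix of binary digits of $\bar A$. It is uniform in $\{0,1\}^{D\times p}$. Each column of $\bar A$ is a linear combination of columns of $A$, so $\mathrm e(2^{-\ell}\bar As)\in G$ for every $s$.

Draw $a_0,\xi_*,g_i,t_i$ as in the model, together with independent standard Gaussians $\omega_i$. Put $c_*=x_0+\sigma\sqrt{1-\rho^2}\,\xi_*$. Run the algorithm on

$$\tilde x_i=\mathrm e(b_i)\,g_i\,\mathrm e(t_ia_0)\,(c_*+\sigma\rho\,\omega_i),$$

and accept with probability equal to the score of its output. We can compute the score because we drew the $t_i$ ourselves.

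*Null case.* The matrices $\mathrm e(b_i)g_i\mathrm e(t_ia_0)$ are uniform diagonal unitaries, independent of $A$, $a_0$, $c_*$, the $\omega_i$ and the $t_i$. The input is therefore independent of the $t_i$, and we accept with probability exactly $1/n$.

*Planted case.* The factor $\mathrm e(2^{-\ell}\bar As_i)$ is absorbed into the uniform element $g_i$. Since $\omega_i$ is unitarily invariant, the inputs have the law of

$$g_i\,\mathrm e(t_ia_0)\big(\mathrm e(e_i)c_*+\sigma\rho\,\omega_i\big).$$

Shifting the mean of $\sigma\rho\,\omega_i$ by a vector $v$ changes its law by at most $|v|/(\sigma\rho)$ in total variation. Removing all the factors $\mathrm e(e_i)$ therefore changes the joint law by at most

$$O\big(n\sqrt\kappa\,2^{-\ell}/(\sigma\rho)\big)=O(1/D),$$

where we used (4).

In the true model, the vectors $\omega(t_i)$ are independent standard Gaussians whenever the $t_i$ are pairwise at least $2/L$ apart. This fails with probability at most $2n^2/L\le2/D$. Thus the simulated input, jointly with the $t_i$, is within $O(1/D)$ of the true one in total variation. We accept with probability at least $1/n+\gamma-O(1/D)$.

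To test a single vector $b$, insert it at a uniformly random position. Fill the earlier positions with fresh planted vectors and the later ones with fresh null vectors. The differences of acceptance probabilities telescope, so the advantage is divided by $n$. This proves part 3. ∎

### 5.4 Proof of Corollary 3.9

An algorithm with running time $\mathcal T$ uses $n\le\mathcal T$ samples. For a time bound $p^a$, take $N=\lceil p^a\rceil$ and $\ell=\lceil C\log\kappa\rceil$, with $C$ large enough for (4). A gain bounded away from zero then contradicts (P).

For the second claim, take $\kappa=\lceil C_1\ell^2\rceil$ and $N=\lfloor2^{\ell/(2r+4)}/D\rfloor=\exp(\Theta(p^{1/3}))$. A fixed positive gain in time $N$ yields a test whose running time divided by its advantage is $2^{O(\ell)}$. For large $C_1$, this contradicts (E).

For the upper bound, note that $\Lambda=\mathbb Z^D\cap\ker A^\top$. Its determinant equals that of $\mathbb Z^D\cap\mathrm{im}\,A$, which is at most $\det(A^\top A)^{1/2}\le D^{p/2}$. Thus $\nu=O(p\log p)$. Proposition 3.5 with $\beta=\lceil p^{1/3}\rceil$ gives $\log(1/h)=O(p^{1/3}\log p)$.

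Take $n=\lceil h^{-2}\rceil$ samples and $\zeta=h^2/8$. Join two samples when Algorithm 1 returns less than $h^2/2$. By (6), all pairs with $|t_i-t_j|\le h/8$ are joined, and every joined pair has $|t_i-t_j|\le5h$. With probability $1-o(1)$, all gaps between consecutive $t_i$ are at most $h/16$.

Let $U$ be the set of samples within $\lfloor1/(40h)\rfloor$ edges of $x_1$. It lies in the arc $|t-t_1|\le1/8$, and it contains all samples in the arc $|t-t_1|\le1/700$. With probability $1-o(1)$, its normalized indicator therefore has score at least $|U|/(2n)\ge1/800$. Stop the computation if it exceeds $p$ times the expected-time bound of Theorem 3.4, summed over all pairs. By Markov's inequality, this loses only $o(1)$ in the gain. ∎

## 6 Conclusion

Invariant kernels remove the dimension of the whole group from the sample complexity of spectral embedding. We have shown that, on perturbed data, the semisimple part of this gain is available in polynomial time. The central part requires short vectors in a lattice, and under LWE no method avoids a superpolynomial cost.

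Several questions remain. Our algorithm needs an invariant complex structure and a connected group, so it does not cover single real tensors or permutations of graph vertices. Its polynomial exponents are large, and we have not tested it numerically. Finally, the perturbation moves the manifold as a whole. Independent measurement noise larger than the alignment radius $h$ would need a different argument.

## Appendix A: Proof of Lemma 4.1

Put $\mathfrak l=\mathfrak t+\mathfrak s_I$, and let $\mathfrak m$ be its orthogonal complement in $\mathfrak s$. Every positive root not spanned by $I$ has $\alpha(a)>\delta$. For $Y\in\mathfrak l$ with $|Y-a|\le\delta/4$, the map $X\mapsto[X,Y]$ therefore preserves $\mathfrak m$ and satisfies

$$|[X,Y]|\ge\delta|X|-2|X||Y-a|\ge\tfrac\delta2|X|\qquad(X\in\mathfrak m).$$

Let $E=\mathrm{Ad}_ga-a$. We lift the segment $a+uE$ in the form $\mathrm{Ad}_{\gamma(u)}Y(u)$, with $Y(u)\in\mathfrak l$ and $X=\gamma^{-1}\gamma'\in\mathfrak m$. We start from $Y(0)=a$ and $\gamma(0)$ equal to the identity. The lift must solve

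$$[X,Y]+Y'=\mathrm{Ad}_{\gamma^{-1}}E.$$

The two terms on the left lie in $\mathfrak m$ and $\mathfrak l$. So this equation determines $X$ and $Y'$, with $|Y'|\le|E|\le\delta/4$ and $|X|\le2|E|/\delta$. The solution exists on $[0,1]$, and $\gamma(1)$ is within $2|E|/\delta$ of the identity. Moreover, $\mathrm{Ad}_{\gamma(1)^{-1}g}\,a=Y(1)$.

Choose $l\in L_I$ so that $a'=\mathrm{Ad}_lY(1)$ lies in $\mathfrak t$ and has $\alpha_i(a')\ge0$ for $i\in I$. By (L1) for $L_I$, we have $|a'-a|\le\delta/4$. So $\alpha_i(a')>0$ for $i\notin I$ as well. Thus $a'$ lies in $\mathfrak t_+$ and is conjugate to $a$, which gives $a'=a$.

Hence $l\gamma(1)^{-1}g$ centralizes $a$. This centralizer is connected and its roots are spanned by $I$, so it lies in $L_I$. Therefore $g\in\gamma(1)L_I$. ∎

## Appendix B: Proof of Lemma 4.3

Let $\mathcal E$ be the set of $\tau$-free points that satisfy the conditions of the lemma. Orthogonality refers to the real inner product on $\mathbb C^D$.

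**Step 1: Localization.** Put $\varrho=\min\{\sigma^2/4,\ \tau^2/(200D)\}$, and let $\mathcal B$ be the ball of radius $\varrho$ about the origin. The logarithm of the density of $x$ is $4\sigma^{-2}$-Lipschitz on the ball of radius $3$. Averaging over all translates of $\mathcal B$ gives

$$\mathbb P(x\in\mathcal E)\le e\,\sup_c\frac{\mathrm{vol}(\mathcal E_c)}{\mathrm{vol}(\mathcal B)},\qquad\mathcal E_c=(\mathcal E-c)\cap\mathcal B.$$

Fix $c$ with $\mathcal E_c\ne\emptyset$. Then $|c|\le2$, and $|Zc|\ge\frac\tau2|Z|$ for all $Z\in\mathfrak s+i\mathfrak s$.

**Step 2: Straightening the moment map.** Let $R=d\mu_c$. Its adjoint is $X\mapsto-iXc$. So $(\ker R)^\perp=i\mathfrak sc$, and $R$ has a right inverse $R^+$ of norm at most $2/\tau$. Define $\Phi(v)=v+R^+\mu(v)$. Since $\mu$ is quadratic,

$$\mu(c+v)=\mu(c)+R\,\Phi(v).\tag{8}$$

By (3), $\Phi-\mathrm{id}$ is $\vartheta$-Lipschitz on $\mathcal B$, with $\vartheta=\tau/(100D)$. Thus $\Phi$ is injective on $\mathcal B$, has Jacobian at least $1/2$, and maps $\mathcal B$ into $(1+\vartheta)\mathcal B$.

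Let $w$ be a centered Gaussian vector with variance $\varrho^2/(2D)$ in each real coordinate. On $(1+\vartheta)\mathcal B$, its density times $\mathrm{vol}(\mathcal B)$ is at least $D^De^{-D(1+\vartheta)^2}/D!\ge1/(3\sqrt D)$. Therefore

$$\mathrm{vol}(\mathcal E_c)/\mathrm{vol}(\mathcal B)\le6\sqrt D\ \mathbb P\big(w\in\Phi(\mathcal E_c)\big).$$

Write $w=w_1+w_2$, with $w_1\perp\ker R$ and $w_2\in\ker R$. These components are independent. By (8), if $w=\Phi(v)$, then $\mu(c+v)$ equals $Y:=\mu(c)+Rw_1$. We bound the condition on the roots using $w_1$, and the condition on the coordinates using $w_2$.

**Step 3: Small roots.** The vector $Y$ is Gaussian on $\mathfrak s$. Its mean has norm at most $2$, and its covariance is at least $\tau^2\varrho^2/(8D)$. On the ball of radius $2$, the logarithm of its density is therefore $Q^{O(1)}$-Lipschitz. The same holds for the $G$-average of its density.

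If $w\in\Phi(\mathcal E_c)$, then $Y_+$ lies in

$$\Omega=\{a\in\mathfrak t_+:\ |a|\le1,\ \alpha_i(a)\le\delta_1\text{ for }i\in I\}.$$

Let $\lambda=Q^{-C}$ with $C$ large. We may assume $\delta_1\le\lambda$, since (9) below is otherwise trivial. Let $\Psi$ be the linear map on $\mathfrak t$ that multiplies the coordinates $\alpha_i(a)$, $i\in I$, by $\lambda/\delta_1$ and fixes the others. It has four properties.

- It preserves $\mathfrak t_+$ and has Jacobian $(\lambda/\delta_1)^{|I|}$.
- It multiplies every root spanned by $I$ by $\lambda/\delta_1$.
- It does not decrease any other positive root on $\mathfrak t_+$.
- By (1), it moves points of $\Omega$ by at most $D^{3/2}\lambda$. So it changes the averaged density there by a factor of at most $e$.

By (L3), $1\ge\mathbb P(Y_+\in\Psi\Omega)\ge e^{-1}(\lambda/\delta_1)^{d_I}\,\mathbb P(Y_+\in\Omega)$. That is,

$$\mathbb P(Y_+\in\Omega)\le e\,(\delta_1/\lambda)^{d_I}.\tag{9}$$

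**Step 4: Small coordinates.** Fix $w_1$. This fixes $Y$, and hence the complex subspace $U=k(Y)^{-1}\mathrm{span}_{\mathbb C}\{e_j:j\in J\}$. Let $\Pi_U$ and $\Pi$ be the orthogonal projections onto $U$ and $\ker R$. We claim that every unit vector $u\in\mathbb C^D$ satisfies

$$\max\{|\Pi u|,\ |\Pi(iu)|\}\ge\tau/10.\tag{10}$$

Write $u=iXc+\Pi u$ and $iu=iX'c+\Pi(iu)$, with $X,X'\in\mathfrak s$. Then $(X+iX')c=i\Pi u-\Pi(iu)$. Since $|X|\le|X+iX'|$, Step 1 gives $|X|\le\frac2\tau(|\Pi u|+|\Pi(iu)|)$. Together with $1\le2|X|+|\Pi u|$, this proves (10).

Consider the real span of the singular vectors of $\Pi|_U$ whose singular values are below $\tau/10$. By (10), it contains no complex line, so its real dimension is at most $|J|$. Hence at least $|J|$ singular values are at least $\tau/10$. The adjoint of $\Pi|_U$ is $\Pi_U|_{\ker R}$. So there is a real subspace $E\subset\ker R$ of dimension $|J|$ on which $|\Pi_Uz|\ge\frac\tau{10}|z|$.

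Fix also the component of $w_2$ orthogonal to $E$. Suppose that $\Phi(v)$ and $\Phi(v')$, with $v,v'\in\mathcal E_c$, lie in the resulting translate of $E$. The definition of $\mathcal E$ and the Lipschitz bound on $\Phi-\mathrm{id}$ give

$$2\sqrt D\,\delta_2\ge|\Pi_U(v-v')|\ge\big(\tfrac\tau{10}-2\vartheta\big)|\Phi(v)-\Phi(v')|\ge\tfrac\tau{20}|\Phi(v)-\Phi(v')|.$$

This slice of $\Phi(\mathcal E_c)$ thus has diameter at most $40\sqrt D\,\delta_2/\tau$. Its Gaussian measure is at most $(Q^{O(1)}\delta_2)^{|J|}$. Fubini's theorem and (9), combined with Steps 1 and 2, prove the lemma. ∎

## Appendix C: Proof of Proposition 3.5

**Semisimple groups.** The coordinates on which $Z(G)$ acts by the same character as on coordinate $j$ span a $G$-invariant subspace, of some dimension $m_j\le D$. A connected semisimple group has determinant $1$ on this subspace. Hence $m_je_j\in\Lambda$. Such multiples are found by testing $1,\dots,D$, and they form a certificate.

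**Existence of short relations.** Let $m=\mathrm{rank}\,\Lambda$, and let $x$ be $\tau$-free. Suppose that $v\in\mathrm{span}\,\Lambda$ belongs to the dual lattice and that $2\pi|v|<\tau$. Then $g=\mathrm e(v)$ lies in $Z(G)$, and $|gx-x|<\tau$. By (F1), $g=\exp X$ for some $X\in\mathfrak g$ with $|X|<1$.

Uniqueness of the principal logarithm gives $X=2\pi i\,\mathrm{diag}(v)$, and it also shows that $X$ commutes with $G$. Thus $\mathrm e(uv)\in Z(G)$ for all real $u$. This forces $v\perp\Lambda$, so $v=0$. Banaszczyk's bound now gives $\lambda_m(\Lambda)\le2\pi D/\tau$.

**Finding relations.** We reduce sublattices of a well-chosen rank, as in the standard attacks described in [17]. Compute an echelon basis of $\Lambda$, in which each vector has a nonzero entry in a coordinate where all earlier vectors vanish. Its Gram–Schmidt lengths are at least $1$. The lattice $\Lambda_i$ generated by its first $i$ vectors therefore has determinant at most $e^\nu$. Put

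$$m_0=\max\big\{1,\ \lceil\sqrt{\nu\beta/\log\beta}\,\rceil\big\}.$$

Suppose that $j<m$ and that we have found independent vectors $w_1,\dots,w_j\in\Lambda_i$, where $i=\min\{j+m_0,m\}$. Project $\Lambda_i$ onto their orthogonal complement. The result is a lattice $\Lambda'$ of rank $i-j\le m_0$. Its determinant is at most $e^\nu$, because every sublattice of $\mathbb Z^D$ has determinant at least $1$. There are two cases.

- If $i-j=m_0$, Minkowski's bound gives $\lambda_1(\Lambda')\le\sqrt D\,e^{\nu/m_0}$.
- Otherwise $\Lambda_i=\Lambda$. Among any $m$ independent vectors of $\Lambda$, one has a nonzero projection. So $\lambda_1(\Lambda')\le2\pi D/\tau$.

In both cases, block reduction finds a nonzero vector of $\Lambda'$ of length at most

$$B'=Q^{O(1)}e^{\nu/m_0}\beta^{O(m_0/\beta)}=Q^{O(1)}\exp\big(O(\sqrt{\nu\log\beta/\beta})\big).$$

Lift it to $w_{j+1}\in\Lambda_i$. Subtract integer multiples of $w_j,\dots,w_1$, in that order, so that its Gram–Schmidt coefficients are at most $1/2$ in absolute value. All Gram–Schmidt lengths of the $w$'s are at most $B'$, so $|w_{j+1}|\le\sqrt D\,B'$. After $m$ rounds we have the certificate. ∎

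## Appendix D: Proof of Proposition 3.10

The center acts on the three summands with weights $1,0,-1$, which gives a certificate of size $2$.

Given an LWE instance $(\bar A,b)$, form $A$ as in Section 5.3. We may assume that (7) holds for $A$. We encode multiplication by $A$ using $m=1+p+Dp$ registers: a register $0$, inputs $1,\dots,p$, and partial sums $(j,l)$ for $j\le D$ and $l\le p$. The rules are

$$\theta_0=\theta_0+\theta_0,\qquad\theta_{(j,l)}=\theta_{(j,l-1)}+\theta_{lA_{jl}},$$

where $(j,0)$ means the register $0$. A solution with inputs $\theta\in\mathbb R^p$ has $\theta_{(j,p)}=(A\theta)_j$. Let $g_\theta\in\mathrm U(m)$ be the diagonal matrix whose phases are that solution. Define

$$z(b)=D^{-1/2}\sum_je^{2\pi ib_j}e_{(j,p)},\qquad\Delta=\mathrm{diag}(1,\dots,m),\qquad\Gamma=\sum_{\text{rules }\theta_w=\theta_u+\theta_v}e_w\otimes\bar e_u\otimes\bar e_v.$$

Put $x(b)=(z(b),\Delta,\Gamma)$, rescaled to unit norm by a factor $m^{-O(1)}$ that does not depend on $b$. Then $g_\theta x(b)=x(b+A\theta)$.

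Suppose $|gx(0)-x(b)|\le\delta$. The diagonal entries of $\Delta$ differ by at least $1$, so $g$ is within $m^{O(1)}\delta$ of a diagonal unitary. The component $\Gamma$ shows that the phases of this unitary satisfy each rule modulo $1$, up to an error $m^{O(1)}\delta$. These errors only add along each chain of partial sums. So $g$ is within $m^{O(1)}\delta$ of some $g_\theta$, and

$$|z(A\theta)-z(b)|\le m^{O(1)}\delta.\tag{11}$$

For $b=0$, (7) and (11) give $\min\{1,|\theta|\}\le m^{O(1)}\delta$, where $\theta\in[-\frac12,\frac12]^p$. This is (F1) for $x(0)$, with $\tau=m^{-O(1)}$.

The linear version of this argument gives (F2). If $|Zx(0)|\le\delta$ for a complex matrix $Z$, then $Z$ is within $m^{O(1)}\delta$ of a diagonal solution of the rules with complex inputs $\theta$, and $|A\theta|\le m^{O(1)}\delta$. By (7), $|A\theta|\ge|\theta|/(2\pi)$. Hence $|Z|\le m^{O(1)}\delta$.

If $b$ is null, then $\mathbb E|z(A\theta)-z(b)|^2=2$ for every $\theta$. The grid argument of Section 5.1 shows that, with probability $1-o(1)$, this squared distance is at least $1$ for all $\theta$. By (11), $d(x(0),x(b))\ge m^{-C_1}$ for an absolute constant $C_1$. We enlarge $C_1$ so that $x(0)$ is $m^{-C_1}$-free.

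If $b$ is planted, then with probability $1-o(1)$ we have $d(x(0),x(b))=O(\sqrt\kappa\,2^{-\ell})$. This is at most $m^{-C}$ when $\ell$ is a large enough multiple of $\log\kappa$. An algorithm that distinguishes the two cases would therefore contradict (P). ∎
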